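# HARMONIC MEAN PRIORS: FROM PSEUDO-BAYES TO BAYES MINIMAX ESTIMATION FOR GENERAL QUADRATIC LOSS

Claude

*Autonomous unpublished manuscript*

We estimate the mean of $X\sim N_p(\theta,\Sigma)$, with $\Sigma$ known, under an arbitrary positive definite quadratic loss. It is easy to find pseudo-marginals $m$ that satisfy Stein's square-root superharmonicity condition, but in general they are not marginals of any prior. We show that for every such $m$ the prior $\pi(\theta)=1/E_\theta[1/m(X)]$ has a minimax Bayes estimator. The prior is proper if $m$ is integrable, and the estimator is admissible if $m$ satisfies Brown's recurrence condition. The harmonic mean is critical: the power mean $(E_\theta m^r(X))^{1/r}$ gives minimaxity for all such $m$ in all dimensions if and only if $r\le-1$. We then give an explicit map from any minimax pseudo-marginal of the spherical problem to a minimax prior for the general problem. The usual linear substitution does not achieve this: for $p\ge5$ it can destroy the minimaxity of a proper scale mixture of normals.

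*AMS subject classifications:* 62C20, 62C15, 62C10.
*Keywords and phrases:* pseudo-Bayes estimator; minimaxity; superharmonic function; Brascamp–Lieb inequality.

## 1. Introduction

Suppose $X\sim N_p(\theta,\Sigma)$, $p\ge3$, and $\theta$ is to be estimated under the loss $(d-\theta)'Q(d-\theta)$, with $\Sigma$ and $Q$ known and positive definite. The minimax risk is $\operatorname{tr}\Sigma Q$. Put $B=\Sigma Q\Sigma$.

A positive function $m$, called a pseudo-marginal, defines the pseudo-Bayes estimator $\delta_m(X)=X+\Sigma\nabla\log m(X)$ (Bock, 1988). We say that $m$ satisfies *Stein's condition* if $\sqrt{m(B^{1/2}y)}$ is superharmonic in $y$. Under mild regularity this makes $\delta_m$ minimax. Strawderman (2003) carries pseudo-marginals, marginals and priors side by side from the spherical case $\Sigma=Q=I$ to the general case. His results produce pseudo-marginals freely, whereas his priors are either superharmonic or normal scale mixtures.

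This suggests a question. *Is there a rule that turns every minimax pseudo-marginal into a minimax prior, for every $\Sigma$ and $Q$, without losing propriety or admissibility?* Deconvolving $m$ is usually impossible, and we will see that using $m$ itself as the prior can fail. We consider instead the power means

$$\pi_r(\theta)=\big(E_\theta\, m^r(X)\big)^{1/r},\qquad \pi_0(\theta)=\exp E_\theta\log m(X), \tag{1.1}$$

and find that the harmonic mean $\pi_{-1}$ leads to such a rule.

Section 2 proves the basic inequality for $\Sigma=I$ and smooth $m$. Section 3 treats general $\Sigma$ and $Q$ and every $m$ that satisfies Stein's condition. Section 4 shows that no exponent $r>-1$ works in all dimensions. Section 5 treats minimax pseudo-marginals that violate Stein's condition.

We write $\nabla$, $\nabla^2$ and $H$ for the gradient, Laplacian and Hessian. The $N_p(0,C)$ density is $\phi_C$, and $\phi=\phi_I$. We put $\|x\|_B^2=x'B^{-1}x$. For a random vector, $\operatorname{Var}$ is the trace of $\operatorname{Cov}$. Matrix inequalities are in the semidefinite order, and the positive constant $K$ may change from line to line. With $\ell=\log m$, let

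$$S_m=\operatorname{tr}\{B(2H\ell+\nabla\ell\,\nabla\ell')\}=4\,\frac{\operatorname{tr}(B\,H\sqrt m)}{\sqrt m}.$$

Call $m$ *regular* if $\ell$ has bounded continuous derivatives of orders one and two. For regular $m$, the identity of Stein (1981) gives

$$R(\theta,\delta_m)=\operatorname{tr}\Sigma Q+E_\theta S_m(X). \tag{1.2}$$

Stein (1981) proved minimaxity for superharmonic priors, but these are never proper (Fourdrinier, Strawderman and Wells, 1998). For proper minimax priors see that paper, Strawderman (1971) and Berger (1976). The work closest in aim to ours is that of Kubokawa (2006) and Fourdrinier, Strawderman and Wells (2025), who obtain spherically symmetric minimax priors through integral transforms. Bhagwat, Strawderman and George (2026) construct proper minimax mixtures of finitely many recentred spherical priors. The rule given here needs no symmetry and no inversion of a transform.

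The main results are Theorems 3.1, 4.1 and 5.2. The pairing of the Brascamp–Lieb and Cramér–Rao inequalities in Section 2 is borrowed from Chewi and Pooladian (2022), who used it to bound Hessians of entropic optimal transport potentials.

## 2. The Case $\Sigma=I$, $m$ Regular

Let $m_r=\pi_r*\phi_\Sigma$ be the marginal of $\pi_r$, so that the Bayes estimator is $\delta_{m_r}$. We compare $m_r$ with $m$ through an auxiliary vector $Z$. Given $X=x$, draw $\theta$ from its posterior under $\pi_r$, and then draw $Z$ from the density

$$k(z\mid\theta)=\phi_\Sigma(z-\theta)\,m^r(z)/\pi_r^r(\theta). \tag{2.1}$$

Conditional moments given $\theta$ or given $x$ refer to this scheme. Write
$$g=\nabla\ell,\qquad f=\log\pi_r,\qquad V=V(\theta)=\operatorname{Cov}(Z\mid\theta).$$

**Lemma 2.1.** *Let $\Sigma=I$, let $m$ be regular and let $r$ be real. Then $\pi_r$ and $m_r$ are regular, and the following hold.*

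(a) $\nabla f=E[g(Z)\mid\theta]$ *and* $Hf=E[H\ell(Z)\mid\theta]+r\operatorname{Cov}(g(Z)\mid\theta)$.

(b) $r\nabla f=E[Z\mid\theta]-\theta$ *and* $rHf=V-I$.

(c) $\nabla\log m_r(x)=E[\nabla f\mid x]=E[g(Z)\mid x]$, *and*
$$H\log m_r(x)=E[Hf\mid x]+\operatorname{Cov}(\nabla f\mid x)=\operatorname{Cov}(\theta\mid x)-I.$$

(d) *If $Q=I$, then $S_{m_r}(x)=E[S_m(Z)\mid x]+G(x)$, where*
$$G(x)=(2r-1)E[\operatorname{Var}(g(Z)\mid\theta)\mid x]+\operatorname{Var}(\nabla f\mid x). \tag{2.2}$$

*Proof.* Powers of $m$ grow at most exponentially, so we may differentiate under the integral sign. For $r\ne0$, differentiating $\int m^r(\theta+w)\phi(w)\,dw$ gives (a), and differentiating $\int m^r(z)\phi(z-\theta)\,dz$ gives (b). Both parts are immediate for $r=0$. Part (a) shows that $\pi_r$ is regular. Part (c) and the regularity of $m_r$ follow on applying (a) and (b) to $\pi_r$ with exponent 1. For (d), take traces in (a) and (c) and use
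$$\|\nabla\log m_r\|^2=E[\|g(Z)\|^2\mid x]-E[\operatorname{Var}(g(Z)\mid\theta)\mid x]-\operatorname{Var}(\nabla f\mid x).\qquad\square$$

We use two classical inequalities for a random vector $W$ whose density is proportional to $e^{-U}$, with $U$ twice continuously differentiable:

$$\operatorname{Cov}(W)^{-1}\le E[HU(W)],\qquad \operatorname{Cov}(W)\le E[(HU(W))^{-1}]. \tag{2.3}$$

The first is the Cramér–Rao inequality. It holds in particular when $HU$ is bounded and the density has Gaussian tails. The second is due to Brascamp and Lieb (1976), and it holds when $HU$ is positive definite everywhere.

**Theorem 2.1.** *Let $\Sigma=I$, let $m$ be regular and let $r\le-1$. Then for all $x$,*

(a) $H\log m_r(x)\le E[H\ell(Z)\mid x]$;

(b) $S_{m_r}(x)\le E[S_m(Z)\mid x]$, *whatever the matrix $Q$.*

*Proof.* Put $q=-r\ge1$. The negative logarithm of (2.1) has Hessian $I+qH\ell$ in $z$. The Cramér–Rao inequality therefore gives
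$$V^{-1}\le I+qE[H\ell(Z)\mid\theta].$$
The posterior density is proportional to $e^{-U}$ with $U(\theta)=\|\theta-x\|^2/2-f(\theta)$. By Lemma 2.1(b),
$$HU=(1-q^{-1})I+q^{-1}V, \tag{2.4}$$
which is positive definite because $q\ge1$. Applying the convexity of $t\mapsto1/t$ to the eigenvalues of $V$, we get
$$(HU)^{-1}\le(1-q^{-1})I+q^{-1}V^{-1}\le I+E[H\ell(Z)\mid\theta].$$
The Brascamp–Lieb inequality now gives $\operatorname{Cov}(\theta\mid x)\le I+E[H\ell(Z)\mid x]$. By Lemma 2.1(c), this is (a).

Lemma 2.1(c) and Jensen's inequality also give
$$\nabla\log m_r\,(\nabla\log m_r)'\le E[g(Z)g(Z)'\mid x].$$
Add twice (a) and take the trace against $B$ to obtain (b). $\square$

**Note.** If $m=\phi_M$ with $M-\Sigma$ positive definite, then $\pi_{-1}\propto\phi_{M-\Sigma}$. Thus the harmonic mean recovers a normal prior exactly from its marginal.

## 3. The Case of General $\Sigma$, $Q$ and $m$

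Superharmonicity is now meant in the sense of potential theory, so poles and corners are allowed. If $m=u^2$ satisfies Stein's condition, then $\mu=-\operatorname{tr}(B\,Hu)$ is a nonnegative measure. We define $S_m=-4\mu_{\rm ac}/u$ almost everywhere, where $\mu_{\rm ac}$ is the density of its absolutely continuous part. This agrees with the earlier definition wherever $m$ is smooth.

Following Brown (1971), call $m$ *recurrent* if there are compactly supported Lipschitz functions $0\le j_n\le1$, all equal to 1 on one fixed ball, such that
$$\int\|\nabla j_n\|^2m\,dx\to0.$$
Logarithmic cutoffs show that $m$ is recurrent if $m(x)=O(\|x\|^{2-p})$ at infinity.

Let $A\Sigma A'=I$. The change of variable $X\mapsto AX$ replaces $(\Sigma,Q)$ by $(I,ABA')$ and preserves risks, admissibility and Bayes estimators (Strawderman, 2003, Theorem 4.1). It also preserves Stein's condition and recurrence, and it commutes with (1.1), (2.1) and the formation of $S_m$. Hence we may take $\Sigma=I$ in the proofs of this section.

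**Lemma 3.1.** *Let $\Sigma=I$, let $m=u^2$ satisfy Stein's condition and let $r\le-1$. Put $u_t=u*\phi_{tB}$ for $t>0$.*

(a) *Each $u_t^2$ is regular and satisfies Stein's condition. As $t\downarrow0$, $u_t\uparrow u$ everywhere and $S_{u_t^2}\to S_m$ almost everywhere.*

(b) *The function $\pi_r$ is positive and smooth, and Lemma 2.1(b) holds. For a constant $K$ depending only on $p$, $Q$ and $r$,*
$$K^{-1}(E_\theta u)^2\le\pi_r(\theta)\le(E_\theta u)^2,\qquad\|\nabla f\|\le K,\qquad K^{-1}I\le V\le KI.$$

*Proof.* (a) A superharmonic function is locally integrable. Its spherical means about any point are finite, are nonincreasing in the radius, and tend to its value at the centre as the radius tends to zero. In the coordinates $B^{-1/2}x$, this shows that $u_t$ is finite and increases to $u$ as $t\downarrow0$.

The derivatives of $\phi_{tB}$ of orders one and two are bounded in absolute value by $K_t\phi_{2tB}$. Those of $u_t$ are therefore bounded by $K_tu_{2t}\le K_tu_t$, where $K_t$ does not depend on $u$. So $u_t^2$ is regular. Finally, $-\operatorname{tr}(B\,Hu_t)=\mu*\phi_{tB}$ is nonnegative, and it tends to $\mu_{\rm ac}$ almost everywhere by the differentiation theorem for measures.

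(b) Choose $\tau$ with $\tau B\ge I$. Then $\phi\le K\phi_{\tau B}$, so $E_\theta u\le Ku_\tau(\theta)$. Since $\|\nabla\log u_\tau\|\le K$,
$$u(z)\ge u_\tau(z)\ge K^{-1}e^{-K\|z-\theta\|}E_\theta u. \tag{3.1}$$
This gives the lower bound for $\pi_r$. The upper bound is the monotonicity of power means. Substituting the upper bound and (3.1) in (2.1) gives
$$k(z\mid\theta)\le Ke^{K\|z-\theta\|}\phi(z-\theta). \tag{3.2}$$

By (3.1), $m^r$ grows at most exponentially. Hence $\pi_r$ is smooth, and the proof of Lemma 2.1(b), which differentiates only $\phi$, still applies. The upper bounds for $\|\nabla f\|$ and $V$ follow from (3.2). By (3.2) again, $e'Z$ has conditional density at most $K$ for every unit vector $e$. Its variance is therefore at least $1/(12K^2)$. $\square$

**Theorem 3.1.** *Let $m$ satisfy Stein's condition for $(\Sigma,Q)$, and let $r\le-1$.*

(a) *The marginal $m_r$ is finite and regular, and for every $x$,*
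$$S_{m_r}(x)\le E[S_m(Z)\mid x]\le0. \tag{3.3}$$
*In particular, the (generalized) Bayes estimator for $\pi_r$ is minimax.*

(b) *The prior $\pi_r$ is proper if and only if $E_\theta\sqrt{m(X)}$ is square integrable in $\theta$. This holds whenever $m$ is integrable.*

(c) *If $m$ is recurrent, the Bayes estimator is admissible.*

*Proof.* (a) By Lemma 3.1(b), $\pi_r$ is regular, and hence so is $m_r$. Apply Theorem 2.1(b) to $u_t^2$ and let $t\downarrow0$. The corresponding priors increase pointwise to $\pi_r$, which grows at most exponentially. Hence their marginals converge pointwise to $m_r$, together with all derivatives. The joint densities of $(\theta,Z)$ given $x$ also converge pointwise. Since $-S_{u_t^2}\ge0$, Fatou's lemma and Lemma 3.1(a) give (3.3). Minimaxity follows from (1.2).

(b) This follows from Lemma 3.1(b) and the inequality $(E_\theta\sqrt m)^2\le E_\theta m$.

(c) We use the method of Blyth (1951). Let $J_n=j_n*\phi$. By the Cauchy–Schwarz inequality,
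$$\|\nabla J_n(\theta)\|^2\le E_\theta\big[\|\nabla j_n\|^2m\big]\,E_\theta[1/m].$$
Since $\pi_r\le\pi_{-1}=1/E_\theta[1/m]$, it follows that
$$\int\|\nabla J_n\|^2\pi_r\,d\theta\le\int\|\nabla j_n\|^2m\,dx\to0. \tag{3.4}$$

Let $\delta$ be the Bayes estimator for $\pi_r$, and let $\delta_n$ be the Bayes estimator for the finite prior $J_n^2\pi_r$. By (2.4) and Lemma 3.1(b), the posterior under $\pi_r$ has $HU\ge\alpha I$ for some $\alpha>0$ independent of $x$.

For a probability measure $P$ with $HU\ge\alpha I$, the transportation and logarithmic Sobolev inequalities give
$$W_2^2(P',P)\le\alpha^{-2}\int\|\nabla\log(dP'/dP)\|^2\,dP'$$
(see Otto and Villani, 2000). The Wasserstein distance $W_2$ is at least the distance between the means. Taking $dP'\propto J_n^2\,dP$, we obtain
$$\|\delta_n(x)-\delta(x)\|^2\le\frac4{\alpha^2}\,\frac{E[\|\nabla J_n\|^2\mid x]}{E[J_n^2\mid x]}.$$
The marginal of $J_n^2\pi_r$ is $m_r(x)E[J_n^2\mid x]$. Therefore
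$$\int[R(\theta,\delta)-R(\theta,\delta_n)]J_n^2\pi_r\,d\theta\le\frac{4\lambda_{\max}(Q)}{\alpha^2}\int\|\nabla J_n\|^2\pi_r\,d\theta,$$
and the right side tends to zero by (3.4).

If some estimator dominated $\delta$, its average with $\delta$ would have strictly smaller risk than $\delta$ at every $\theta$, by strict convexity of the loss. All the $J_n$ are bounded below by one positive function, namely the convolution of $\phi$ with the indicator of the fixed ball. The left side of the last display would then be bounded away from zero, a contradiction. $\square$

Inequality (3.3) says that the estimated saving of the Bayes rule at $x$ is at least an average of the estimated savings of $\delta_m$. For the harmonic mean this average is centred at $x$, and its spread has a bound that does not involve $m$.

**Theorem 3.2.** *Let $m$ satisfy Stein's condition and let $r=-1$.*

(a) $E[Z\mid x]=x$ *and* $\operatorname{Cov}(Z\mid x)=2E[V\mid x]$.

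(b) *Suppose $S_m(z)\le-a/\|z-\nu\|_B^2$ almost everywhere, for some $a\ge0$ and some point $\nu$. Then the Bayes estimator $\delta$ satisfies*
$$R(\theta,\delta)\le\operatorname{tr}\Sigma Q-\frac{a}{\|\theta-\nu\|_B^2+K_0},$$
*where $K_0$ depends only on $(\Sigma,Q)$. If $\Sigma=Q=I$, one may take $K_0=7p-8$.*

*Proof.* (a) With $U$ as in (2.4), Lemma 2.1(b) gives $\nabla U=E[Z\mid\theta]-x$ and $HU=V$. Integration by parts gives $E[\nabla U\mid x]=0$ and $E[\nabla U\,\nabla U'\mid x]=E[HU\mid x]$. Both claims follow by conditioning on $\theta$.

(b) Let $X\sim N_p(\theta,\Sigma)$ and generate $Z$ from $X$ as above. By (1.2), (3.3) and Jensen's inequality, the saving in risk is at least $a/E\|Z-\nu\|_B^2$. By (a),
$$E\|Z-\nu\|_B^2\le\|\theta-\nu\|_B^2+\operatorname{tr}B^{-1}\Sigma+2\sup\operatorname{tr}B^{-1}V.$$
Lemma 3.1(b) bounds the last term.

It remains to show that $\operatorname{tr}V\le3p-4$ when $\Sigma=Q=I$. Let $F(\rho)$ be the mean of $1/m$ over the sphere of radius $\rho$ about $\theta$. The Kelvin transform
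$$u^*(y)=\|y\|^{2-p}u(\theta+y/\|y\|^2)$$
is positive and superharmonic away from the origin, so it extends to a positive superharmonic function on $\mathbb R^p$. Hence $(u^*)^{-2}$ is subharmonic, and its spherical mean $s^{2p-4}F(1/s)$ is nondecreasing in $s$. Equivalently, $\rho^{4-2p}F(\rho)$ is nonincreasing.

Given $\theta$, the density of $\|Z-\theta\|$ is proportional to $\rho^{p-1}e^{-\rho^2/2}F(\rho)$. Its ratio to the $\chi_{3p-4}$ density is thus nonincreasing, and so $\operatorname{tr}V\le E[\|Z-\theta\|^2\mid\theta]\le3p-4$. $\square$

**Examples 3.1.** (a) *Priors from James–Stein estimators.* Let $m(x)=\|x\|_B^{-2b}$ with $0<b\le p-2$. Then
$$\pi_{-1}(\theta)=\frac1{E_\theta\big[(X'\Sigma^{-1}Q^{-1}\Sigma^{-1}X)^b\big]}$$
gives a minimax estimator. The estimator is admissible if $b\ge(p-2)/2$, and the prior is proper if $b>p/2$. Theorem 3.2(b) applies with $a=4b(p-2-b)$ and $\nu=0$. For integer $b$ the prior is the reciprocal of a polynomial. For instance, $p=5$, $b=3$ and $\Sigma=Q=I$ give the proper minimax prior
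$$\big(\|\theta\|^6+27\|\theta\|^4+189\|\theta\|^2+315\big)^{-1}.$$

(b) *Several targets.* Stein's condition is preserved when square roots are added. The result need not be a marginal, but Theorem 3.1 does not require one. Let $p\ge5$ and $p/2<b<p-2$. Take finitely or countably many points $\nu_i$ and positive weights $w_i$ with sum 1, and put
$$\sqrt{m(x)}=\sum_iw_id_i^{-b},\qquad d_i=\|x-\nu_i\|_B.$$
The prior $\pi_{-1}$ is proper by Theorem 3.1(b) and Minkowski's inequality. By Jensen's inequality, for every $j$,
$$\frac{-S_m}{4b(p-2-b)}=\frac{\sum w_id_i^{-b-2}}{\sum w_id_i^{-b}}\ge\Big(\sum w_id_i^{-b}\Big)^{2/b}\ge\frac{w_j^{2/b}}{d_j^2}.$$
Hence the proper Bayes estimator satisfies
$$R(\theta,\delta)\le\operatorname{tr}\Sigma Q-\sup_j\frac{4b(p-2-b)\,w_j^{2/b}}{\|\theta-\nu_j\|_B^2+K_0}.$$
The saving guaranteed at each target does not depend on where the other targets lie. By comparison, the minimaxity condition of Bhagwat, Strawderman and George (2026), for $\Sigma=Q=I$, requires a prior scale that grows with the diameter of the target set. Their priors are mixtures of single-target priors, and ours is not constructed as one.

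## 4. The Case $r>-1$

The proof of Theorem 2.1 depends on the log-concavity of the posterior, expressed in (2.4). For $r>-1$ the posterior can split into two distant modes, and we show that this can destroy minimaxity. We begin with a calculation in one dimension, where Lemma 2.1 is equally valid.

**Lemma 4.1.** *Let $r>-1$. In dimension one, with $\Sigma=Q=1$, let $m(x)=\cosh^2\kappa x$. Then the function $G$ of (2.2) has $E_0G(X)>0$ for all large $\kappa$.*

*Proof.* Here $g(z)=2\kappa\tanh\kappa z$. The function $f'$ is odd and tends to $2\kappa$ at $+\infty$, so $\operatorname{Var}(f'\mid x)>0$. This settles the case $r\ge1/2$. Assume then that $q=|r|<1$. The positive constants $c$ and $K$ below depend only on $r$.

Let $\gamma=(\log m_r)'$ and $d(\theta)=4\kappa^2-f'(\theta)^2$. Since $|g|\le2\kappa$, we have $\operatorname{Var}(g(Z)\mid\theta)\le d(\theta)$. Also $\operatorname{Var}(f'\mid x)=4\kappa^2-\gamma(x)^2-E[d\mid x]$. As $2r-1>-3$,
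$$G(x)\ge4\kappa^2-\gamma(x)^2-4E[d\mid x]. \tag{4.1}$$
Lemma 2.1 gives $|\gamma|\le2\kappa$ and $|\gamma'|\le K\kappa^2$, and $\gamma(0)=0$ by symmetry. Thus $|\gamma(x)|\le\kappa$ for $|x|\le1/(K\kappa)$, and
$$E_0[4\kappa^2-\gamma(X)^2]\ge c\kappa.$$
It remains to show that $E_0E[d\mid X]\to0$.

First suppose $\theta\ge(1+q)\kappa$. The ratio of $k(z\mid\theta)$ to the $N(\theta-2q\kappa,1)$ density is proportional to $e^{2q\kappa z}\cosh^{2r}\kappa z$, which is nondecreasing. So $Z$ is stochastically larger than a $N((1-q)\kappa,1)$ variable, and
$$f'(\theta)=2\kappa E[\tanh\kappa Z\mid\theta]\ge2\kappa(1-Ke^{-c\kappa^2}).$$
By symmetry,
$$d(\theta)\le K\kappa^2e^{-c\kappa^2}\quad\text{for }|\theta|\ge(1+q)\kappa. \tag{4.2}$$

Next, Laplace's method and the bounds $e^{|t|}/2\le\cosh t\le e^{|t|}$ give
$$\kappa^{-2}f(\kappa s)\to\psi(s)=\frac1r\max_t\Big\{2r|t|-\frac{(t-s)^2}2\Big\}=\begin{cases}2|s|+2r,&|s|\ge-2r,\\-s^2/(2r),&|s|<-2r.\end{cases}$$
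For $r=0$ the limit $2|s|$ is obtained directly. The convergence is locally uniform, because the functions on the left are 2-Lipschitz.

For $|x|\le\sqrt\kappa$, the posterior density of $s=\theta/\kappa$ on $[-2,2]$ is therefore proportional to $\exp\{\kappa^2(\psi(s)-s^2/2+o(1))\}$, uniformly in $s$ and $x$. Since $r>-1$, the function $\psi(s)-s^2/2$ is strictly increasing in $|s|$ on this interval. Since $1+q<2$, it follows that for large $\kappa$,
$$P\big(|\theta|<(1+q)\kappa\mid x\big)\le e^{-c\kappa^2}\quad\text{for }|x|\le\sqrt\kappa. \tag{4.3}$$
Finally, $d\le4\kappa^2$ and $P_0(|X|>\sqrt\kappa)\le2e^{-\kappa/2}$. Together with (4.2) and (4.3), these bounds give $E_0E[d\mid X]\to0$. $\square$

**Theorem 4.1.** *Let $\Sigma=Q=I$.*

(a) *Fix $r>-1$. For all sufficiently large $p$ there is a regular integrable $m$, with $\sqrt m$ superharmonic, such that the Bayes estimator for $\pi_r$ is not minimax.*

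(b) *The same is true with $m$ itself as the prior in place of $\pi_r$.*

*Proof.* (a) Fix $\kappa$ as in Lemma 4.1, and let $\Gamma>0$ be the expectation found there. Choose $\epsilon>0$ with $4\epsilon^2\kappa^2<\Gamma$. Put $n=p-2$ and $a=n/(\kappa(1+\epsilon^2))$, and let $e_1$ be the first coordinate vector. Define
$$D_\pm(z)=\epsilon^2a^2+\|z\mp ae_1\|^2,\qquad\sqrt m\propto D_+^{-n/2}+D_-^{-n/2},\qquad m(0)=1.$$
Let $\rho_\pm$ be weights proportional to $D_\pm^{-n/2}$ with sum 1. Differentiation gives
$$g(z)=-2n\sum_\pm\rho_\pm\frac{z\mp ae_1}{D_\pm},\qquad S_m(z)=-4np\,\epsilon^2a^2\sum_\pm\frac{\rho_\pm}{D_\pm^2}.$$
So $\sqrt m$ is superharmonic, $m$ is regular, and $m$ is integrable for $p\ge5$. Moreover, $\|g\|$ and $|S_m|$ are bounded uniformly in $z$ and $p$. Moving first from $0$ to $z_1e_1$ and then to $z$, and using $D_\pm\ge\epsilon^2a^2$, we find
$$|\log m(z)|\le K(|z_1|+\|z\|^2/p), \tag{4.4}$$
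with $K$ independent of $p$.

Let $W_1,W_2,W_3$ consist of the first $p$ terms of three independent infinite sequences of independent standard normal variables. Put $x=W_1$, $t=W_1+W_2$ and $z=W_1+W_2+W_3$. As $p\to\infty$, $\|z\|^2/p\to3$ almost surely. The formulas above then give, almost surely,
$$m(z)\to e^{-3\kappa^2(1+\epsilon^2)}\cosh^2\kappa z_1,\qquad S_m(z)\to-4\epsilon^2\kappa^2,$$
$$g_1(z)\to2\kappa\tanh\kappa z_1,\qquad\sum_{i\ge2}g_i(z)^2\to0.$$
By (4.4), $\log m(z)$ and every fixed real power of $m(z)$ converge in $L^s$ for every finite $s$. Hence $\pi_r(t)$, which is the power mean of $m(z)$ given $(W_1,W_2)$, converges in probability. It is bounded in $L^2$ for large $p$ by Jensen's inequality, so it also converges in $L^1$.

The conditional expectations in Lemma 2.1(d), given $\theta=t$ and given $x$, have the forms
$$\frac{E[\,\cdot\;m^r(z)\mid W_1,W_2]}{E[m^r(z)\mid W_1,W_2]}\qquad\text{and}\qquad\frac{E[\,\cdot\;\pi_r(t)\mid W_1]}{E[\pi_r(t)\mid W_1]}.$$
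They are applied to uniformly bounded variables that converge in probability. They therefore converge in probability to the corresponding quantities for the one-dimensional function $\cosh^2\kappa z_1$, the constant factor cancelling. Coordinates $2,\dots,p$ contribute at most $(|2r-1|+1)E[\sum_{i\ge2}g_i(Z)^2\mid x]$ to $|G|$, and this tends to zero in probability. By (1.2), Lemma 2.1(d) and bounded convergence,
$$R(0,\delta_{m_r})-p\to\Gamma-4\epsilon^2\kappa^2>0.$$

(b) Lemma 2.1(a) with exponent 1 gives
$$S_{m*\phi}(x)=E[S_m(\theta)\mid x]+\operatorname{Var}(g(\theta)\mid x),$$
where the posterior is now that of the prior $m$. Repeat the limiting argument with $\kappa=1$ and $z=W_1+W_2$. The role of $\Gamma$ is played by $E_0\operatorname{Var}(2\tanh\theta\mid X)$, computed for the one-dimensional prior $\cosh^2\theta$. This number is positive and does not depend on $\epsilon$, so any sufficiently small $\epsilon$ will do. $\square$

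## 5. Minimaxity without Stein's Condition

Fix $c>0$ and put $T=(cB)^{-1/2}$. Write $S^0$ for $S$ in the spherical problem. If $M(x)=m(Tx)$, then
$$S_M(x)=c^{-1}S^0_m(Tx). \tag{5.1}$$
This is the substitution of Strawderman (2003), and it preserves Stein's condition. For normal scale mixtures it corresponds to the prior
$$\theta\mid\lambda\sim N_p\big(0,(c/\lambda)B-\Sigma\big),\qquad\lambda\sim h(\lambda),\quad0<\lambda<1. \tag{5.2}$$

The last sentence of Example 4.1(b) of that paper, and item (a) of its summary, state that minimaxity in the spherical problem is enough for the substitution to succeed. The argument given there uses Stein's condition, and the next theorem shows that the condition cannot simply be dropped.

**Theorem 5.1.** *For each $p\ge5$ there is a probability density $h$ for which the Bayes estimator under (5.2) is*

(a) *minimax when $cB=\Sigma$, and in particular when $\Sigma=Q=I$ and $c=1$;*

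(b) *not minimax whenever $cB-\Sigma$ is nonnegative definite and nonzero.*

*Proof.* For $w\ge0$ let $h_w\propto\lambda^{-3/4}+w1_{(1/2,1)}(\lambda)$. The spherical marginal is proportional to $\int_0^1\lambda^{p/2}e^{-\lambda\|x\|^2/2}h_w(\lambda)\,d\lambda$. Let $s_w$ be its function $S^0$, which is jointly continuous in $(w,x)$.

Put $b=p/2+1/4$, so that $b<p-2$. At infinity the marginal equals a multiple of $\|x\|^{-2b}$, up to an error that is exponentially small together with its derivatives. Hence $\|x\|^2s_w(x)\to-4b(p-2-b)$, uniformly for bounded $w$. It follows that for every covariance matrix $C$,
$$\|\eta\|^2(s_w*\phi_C)(\eta)\to-4b(p-2-b)<0\quad\text{as }\|\eta\|\to\infty, \tag{5.3}$$
again uniformly for bounded $w$.

For $w=0$ we have a prior of Strawderman (1971), for which $s_0\le0$ (see Strawderman, 2003, Example 2.2). So $s_0*\phi<0$ everywhere. As $w\to\infty$, the spherical Bayes estimator converges pointwise to an estimator of norm at most $\|x\|/2$, whose risk is unbounded. By Fatou's lemma, $s_w*\phi$ is positive somewhere when $w$ is large.

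Let $w^*$ be the infimum of those $w$ for which $s_w*\phi$ is nonnegative somewhere. By (5.3) and continuity the infimum is attained, so $w^*>0$. Writing $s=s_{w^*}$, we have
$$s*\phi\le0\ \text{ everywhere},\qquad(s*\phi)(\eta_0)=0\ \text{ for some }\eta_0.$$

Take $h=h_{w^*}$. By (5.1), the risk under (5.2) is
$$\operatorname{tr}\Sigma Q+c^{-1}(s*\phi_C)(T\theta),\qquad C=T\Sigma T\le I.$$
If $C=I$, this proves (a). Suppose $C\ne I$ and the estimator is minimax, so that $s*\phi_C\le0$. With $W\sim N_p(0,I-C)$,
$$0=(s*\phi)(\eta_0)=E\,(s*\phi_C)(\eta_0+W).$$
The continuous function $s*\phi_C$ must then vanish on the unbounded set $\eta_0+\operatorname{range}(I-C)$. This contradicts (5.3). $\square$

Minimaxity alone can nevertheless be carried to the general problem. We take a geometric mean first and a harmonic mean afterwards.

**Theorem 5.2.** *Let $\log m$ be weakly differentiable, and suppose that $\delta_m$ is minimax when $\Sigma=Q=I$. Put $\bar m=\exp(\phi*\log m)$. For any $\Sigma$, $Q$ and $c>0$, define*
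$$\pi(\theta)=\frac1{E_\theta[1/\bar m(TX)]},\qquad X\sim N_p(\theta,\Sigma).$$

(a) *The marginal of $\pi$ satisfies Stein's condition, and the Bayes estimator is minimax for $(\Sigma,Q)$.*

(b) *If $m$ is integrable, then $\pi$ is proper.*

(c) *If $\delta_m$ is admissible in the spherical problem, then the Bayes estimator for $\pi$ is admissible.*

*Proof.* (a) Let $Y\sim N_p(\eta,I)$. Minimaxity and the triangle inequality give $E_\eta\|g(Y)\|^2\le4p$ for all $\eta$. By the Gaussian Poincaré inequality, $\ell(Y)$ is square integrable. So $\bar\ell=\phi*\ell$ is finite and smooth, with
$$\nabla\bar\ell(\eta)=E_\eta g(Y),\qquad\nabla^2\bar\ell(\eta)=E_\eta[(Y-\eta)'g(Y)].$$
As in the information inequality argument of Stein (1956), we bound the risk in terms of the bias:
$$S^0_{\bar m}(\eta)=2E_\eta[(Y-\eta)'g]+\|E_\eta g\|^2\le R(\eta,\delta_m)-p\le0.$$
By (5.1), $\bar m(Tx)$ satisfies Stein's condition. Now apply Theorem 3.1(a).

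(b) Jensen's inequality gives $\bar m\le\phi*m$, so Theorem 3.1(b) applies.

(c) Brown (1971) proved that an admissible estimator in the spherical problem is generalized Bayes and that its marginal is recurrent. We may therefore take $m$ to be a true, recurrent marginal. Then $\ell(x)+\|x\|^2/2$ is convex, so for all $x$ and $w$,
$$g(x)'w\le\|g(x+w)\|\,\|w\|+\|w\|^2.$$
Take the positive part and integrate against $\phi(w)$. This gives $\|g(x)\|\,E\max(N,0)\le3p$, where $N$ is standard normal. Thus $g$ is bounded, and so is $\bar\ell-\ell$. Hence $\bar m$ is recurrent, and so is $\bar m(Tx)$. Theorem 3.1(c) completes the proof. $\square$

**Note.** Unlike (5.2), this construction places no lower bound on $c$.

## 6. Summary and Conclusions

We asked whether minimax pseudo-marginals can be converted into minimax priors for an arbitrary known covariance matrix and an arbitrary quadratic loss. The answer has three parts.

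(a) If $m$ satisfies Stein's condition, the prior $1/E_\theta[1/m(X)]$ gives a minimax estimator. Integrability of $m$ implies propriety, and recurrence of $m$ implies admissibility.

(b) The harmonic mean is the largest power mean that gives minimaxity for all such $m$ in every dimension.

(c) If $m$ is only known to give a minimax estimator in the spherical problem, linear substitution can fail. Taking a geometric mean before the substitution and a harmonic mean after it always gives a minimax prior.

We do not claim that the Bayes estimator dominates the pseudo-Bayes estimator from which it is built. The comparison proved here is the averaged one in (3.3). The largest valid exponent in a fixed dimension remains undetermined.
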